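# Counting Unknown Objects: A Computational Threshold for the Urn Model under Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milch et al. proved that sampling converges on a large class of BLOG models, and demonstrated this by inferring the number of balls in an urn. This paper asks when that inference can be done in polynomial time. We give the urn $c$ equally likely colors and a random sensor with $c-r$ readings, where $c^{\varepsilon}\le r<c/2$. Polynomially many draws then determine a polynomially bounded number of balls $N$ exactly, with high probability. For a randomly rotated sensor with $r=o(c/\log c)$, a polynomial-time algorithm finds $N$ when $N=o(c^2/(r\log c))$. If learning with errors is hard, none does so once $N\ge c^{2+\varepsilon}/r$, and a moment estimator has the best achievable relative error up to a polylogarithmic factor. For larger polynomial $N$, the lower bound holds after a small random perturbation of any sensor of these dimensions. If the color proportions also have a uniform prior, it excludes approximation within any fixed polynomial factor.

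## 1 Introduction

An observer who cannot recognize individuals may still be able to count them. In a population of $N$ objects, every attribute occurs with a frequency that is a multiple of $1/N$, and enough observations expose this denominator. A Bayesian model with unknown objects uses such information automatically. Whether an inference algorithm can use it is a separate question.

BLOG [Milch et al., 2005] is a language for such models. Its inference theorem (Thm. 2 of that paper) says that rejection sampling converges to the posterior when the model meets some finiteness conditions and its symbol graph is acyclic. The paper's first example, and its only experiment, is an urn with an unknown number of balls whose colors are observed with noise.

Convergence cannot be fast on the whole class unless NP-hard problems are easy, because the class contains all finite Bayesian networks. But that argument chooses the model and the evidence adversarially, and it has nothing to do with unknown objects. It leaves open whether population estimation is easy when the model is simple, the tables are random, and the data come from the model.

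We show that it is hard even for the urn, under the standard learning with errors (LWE) assumption, and we locate the point where the difficulty begins. Suppose there are $c$ colors, and the sensor is blind to a random $r$-dimensional space of changes in the urn's composition, with $c^\varepsilon\le r=o(c/\log c)$. Then the threshold is at about $c^2/r$ balls. Above it, with a Poisson prior and enough draws, the posterior is nearly a point mass on the true count. Yet no efficient algorithm does appreciably better than a coin flip at deciding whether the count exceeds its prior mean.

Sec. 2 gives the models, and Sec. 3 defines the random sensors and the hardness assumption. Sec. 4 proves that the draws determine the count and describes two efficient estimators. Sec. 5 develops the tools for building an urn from an LWE instance, and Sec. 6 derives the lower bounds. Sec. 7 discusses earlier work.

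## 2 Examples

**Example 1.** *An urn holds $N$ balls, colored independently and uniformly with $c$ colors. We make $m$ draws with replacement. A drawn ball of color $j$ produces reading $i$ with known probability $T_{ij}$. Only the readings are observed, and the query is $N$.*

```
1  type Color; type Reading; type Ball; type Draw;
2  guaranteed Color C1, ..., Cc;
3  guaranteed Reading R0, ..., Rd;
4  guaranteed Draw D1, ..., Dm;
5  #Ball ~ Poisson[λ]();
6  TrueColor(b) ~ Uniform({Color x});
7  BallDrawn(i) ~ Uniform({Ball b});
8  Obs(i) if BallDrawn(i) != null
9     then ~ TabularCPD[T](TrueColor(BallDrawn(i)));
```
*Figure 1: Ex. 1 with a Poisson prior (function declarations omitted).*

Fig. 1 is the urn model of Milch et al. with larger tables. The next variant drops the assumption that we know how common each color is.

**Example 2.** *Proceed as in Ex. 1, but first choose a hidden vector $\theta$ uniformly from the probability simplex, and color the balls independently according to $\theta$.*

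Both examples meet the conditions of the BLOG inference theorem. Call a nonzero vector in $\mathbb N^c$ a *count vector*, and let $K$ be the count vector of the urn. In Ex. 1, $K$ is multinomial. In Ex. 2, it is uniform over the count vectors with total $N$. In both, given $K$, the readings are independent with distribution $p=TK/N$.

## 3 Sensors and Assumptions

Fix $\varepsilon\in(0,1)$ and let $c\to\infty$. Throughout,
$$c^{\varepsilon}\le r\le (c-1)/2,\qquad d=c-1-r,\qquad \ell=\lceil\ln c\rceil .$$
All other parameters, including $N$ and $m$, are bounded by polynomials in $c$.

We write "w.h.p." for probability $1-o(1)$, and $O_P$ for bounds in probability. Two laws are *close* if their total variation distance is $o(1)$. They are *indistinguishable* if every polynomial-size circuit family accepts them with probabilities that differ by $o(1)$. This covers randomized polynomial-time algorithms. A quantity is *negligible* if it is eventually below every inverse polynomial. As is customary in lattice reductions, we compute with reals and suppress the negligible effect of keeping polynomially many bits.

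### 3.1 Random sensors

A *sensor* is a nonnegative $(d+1)\times c$ matrix $T$ whose columns sum to one. Its kernel $V$ lies in $H=\{u\in\mathbb R^c:\sum_i u_i=0\}$. Let $P_V$ and $\Pi$ be the orthogonal projections onto $V$ and $H\cap V^\perp$, and let $\mathbf 1$ denote an all-ones vector.

**Definition 1.** *Fix a linear map $Q:\mathbb R^c\to\mathbb R^{d+1}$ with $Q\mathbf 1=0$ that takes $(\ker Q)^\perp$ isometrically onto the vectors with sum zero. A* rotated sensor *is*
$$T=\frac{\mathbf 1\mathbf 1^{\mathsf T}+QO/2}{d+1},$$
*where $O$ is a uniformly random orthogonal matrix fixing $\mathbf 1$. For this family we put $n=c^2$.*

**Definition 2.** *Fix an integer $n\ge c^2$ and any sensor $T_0$ with entries at least $c/n$. A* perturbed sensor *is obtained by adding an independent uniform number in $[-1/n,1/n]$ to each entry in the first $d$ rows of $T_0$, and adjusting the last row to preserve the column sums.*

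Every sensor is within $c^2/n$, entrywise, of an admissible $T_0$, as one sees by mixing it with the uniform sensor. In both families, all entries of $T$ are at least $1/n$, and almost surely $\dim V=r$ and $\operatorname{rank}\Pi=d$. The *evidence* given to an algorithm consists of $T$ and the $m$ readings.

Let $F$ be the $c\times(c-1)$ matrix with columns $e_j-e_c$. Its columns form a basis of the lattice $\mathbb Z^c\cap H$, and $\|F\|=\sqrt c$. Write the first $d$ rows of $TF$ as $[A_1\mid A_2]$, with $A_1$ square.

**Lemma 1.** *In either family:*

1. *For each fixed unit vector $u\in H$ and each $t>0$, $\Pr(\|Tu\|\le t)\le(nct)^d$.*
2. *W.h.p., $\|\Pi u\|\le n^3\|Tu\|$ for all $u\in H$.*

*For a perturbed sensor, w.h.p. every row of $A_1^{-1}$ has norm at most $n^2$.*

*Proof.* For a rotated sensor, $\|Tu\|=\|\Pi u\|/(2d+2)$ on $H$, which gives part 2. For a unit vector $u\in H$, $\|\Pi u\|^2$ has law $\mathrm{Beta}(d/2,r/2)$. Integrating over $[0,1/2]$ shows that its normalizing constant is at least $(2/d)2^{-d}$. Hence $\Pr(\|\Pi u\|\le s)\le(2s)^d$, and part 1 follows.

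For a perturbed sensor, some coordinate of $u$ has magnitude at least $c^{-1/2}$. So the first $d$ coordinates of $Tu$ are independent with densities at most $n\sqrt c/2$, giving part 1.

Apply the same density bound to a unit normal of $d-1$ columns of $A_1$. The remaining column is within $n^{-2}$ of their span with probability at most $\sqrt d/n$. These $d$ distances are the reciprocals of the row norms of $A_1^{-1}$, so a union bound proves the last claim.

Finally, for $u\in H$ put $u'=F(A_1^{-1}(Tu)_{1..d},0)$. Then $Tu'=Tu$, so $\|\Pi u\|\le\|u'\|\le cn^2\|Tu\|$. ∎

### 3.2 Learning with errors

**Assumption (LWE).** *Let $h$ and a prime $q\ge k^2$ be polynomially bounded in $k$. Choose $\bar W\in\mathbb Z_q^{h\times k}$ and $s\in\{-1,1\}^k$ uniformly, and let $e\in\mathbb Z^h$ have independent discrete Gaussian entries with parameter $k$. Then $(\bar W,\bar Ws+e\bmod q)$ is indistinguishable from a uniform pair.*

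This form, with a secret made of signs, follows from the usual LWE assumption with polynomial modulus [Micciancio, 2018; see also Brakerski et al., 2013]. That assumption in turn follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors [Regev, 2009].

Add an independent uniform number in $[0,1)$ to each entry of the pair, and divide by $q$. This gives a pair $(W,b)$ with $W$ uniform on $[0,1)^{h\times k}$, and two indistinguishable cases:

- In the *uniform case*, $b$ is uniform and independent of $W$.
- In the *planted case*, $b\equiv Ws+\xi\pmod 1$, with $s$ independent of $W$ and $\|\xi\|_\infty\le3k^2/q$ w.h.p.

We will always have $k\ge\lfloor c^{\varepsilon/2}\rfloor$, so we may choose $q$ to ensure that w.h.p.
$$\|\xi\|_\infty\le 1/(mn^2).\tag{1}$$
No other property of $\xi$ is used.

## 4 Inference

Suppose we know a polynomial bound $N_{\max}\ge N$. In this section, put
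$$t=n^{-4}(N_{\max}+1)^{-8},\qquad\text{and assume}\qquad m\ge c/t^2.\tag{2}$$
The empirical distribution $\hat p$ of the readings satisfies $\mathbb E\|\hat p-p\|^2\le1/m$. Thus $\|\hat p-p\|\le t/2$ w.h.p.

### 4.1 The draws determine the count

Say that a count vector $K'$ with total $N'\le N_{\max}$ *fits* if $\|TK'/N'-\hat p\|\le t/2$.

**Theorem 1.** *Assume (2), and take either sensor family. Let $N\ge1$ in Ex. 1, or $N\ge c$ in Ex. 2. W.h.p., the least total of a fitting vector is $N$.*

*Proof.* Two distinct proportion vectors with totals at most $N_{\max}$ are at distance at least $N_{\max}^{-2}$. There are at most $(N_{\max}+1)^{2c}$ such pairs, and $c\le3d$. By Lemma 1, the probability that some pair has images within $t$ of each other is at most $\big(nct(N_{\max}+1)^8\big)^d=o(1)$. So w.h.p. $K$ fits, and every fitting vector is proportional to $K$.

It remains to show that the entries of $K$ have no common prime factor. Such a prime must be one of the at most $\log_2N$ prime factors of $N$. Fix one of them.

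In Ex. 1, given the first $N-1$ colors, at most one color for the last ball makes all counts divisible by this prime. This has probability at most $1/c$. In Ex. 2, counting the divisible vectors bounds the probability by
$$\prod_{j=1}^{c-1}\frac{N/2+j}{N+j}\le(3/4)^{c-1}.$$
A union bound completes the proof. ∎

Finding a fitting vector with a given total is an NP search problem. A superpolynomial lower bound for counting would therefore imply $\mathrm P\ne\mathrm{NP}$, which is why ours rest on an assumption.

### 4.2 Efficient estimators

Linear algebra recovers the part of the composition that the sensor sees. Let $\hat\theta$ be the vector in the range of $\Pi$ with $T\hat\theta=\hat p-T\mathbf 1/c$. By Lemma 1 and (2), w.h.p.
$$\|N\hat\theta-\Pi K\|\le 1/n.\tag{3}$$
We can use the length of this vector, which shrinks as $N$ grows. We can also try to round it.

**Theorem 2.** *Assume (2) in Ex. 1.*

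1. *For either sensor family and $N\ge c$, the estimator $\hat N=d/(c\|\hat\theta\|^2)$ satisfies $\hat N/N=1+O_P(c^{-1/2})$.*
2. *For a rotated sensor with $r=o(c/\ell)$ and $1\le N=o(c^2/(r\ell))$, a polynomial-time algorithm outputs $N$ w.h.p.*

*Proof.* (1) If the balls have colors $j_1,\dots,j_N$, then
$$\|\Pi K\|^2=\sum_a\Pi_{j_aj_a}+2\sum_{a<b}\Pi_{j_aj_b}.$$
The first sum has mean $Nd/c$ and variance at most $N$. The rows of $\Pi$ sum to zero, so the terms of the second sum are centered and uncorrelated. They contribute variance at most $2N^2d/c^2$. Hence $\|\Pi K\|^2=(Nd/c)(1+O_P(c^{-1/2}))$, and (3) gives the claim.

(2) For $N'=1,\dots,N_{\max}$, round $N'(\mathbf 1/c+\hat\theta)$ coordinatewise. Stop when the result is a fitting count vector with total $N'$. Since $K=N\mathbf 1/c+\Pi K+P_VK$, by (3) and Thm. 1 it suffices to show that $\|P_VK\|_\infty\to0$ in probability.

Put $\tilde K=K-N\mathbf 1/c$, which we may assume is nonzero. Given $K$, rotational invariance yields
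$$P_VK=\beta\tilde K+\sqrt{\beta(1-\beta)}\,\|\tilde K\|\,u,$$
where $\mathbb E\beta=r/(c-1)$ and $u$ is a uniform unit vector in $H\cap\tilde K^\perp$. We have $\|\tilde K\|=O_P(\sqrt N)$. Bernstein's inequality gives $\|\tilde K\|_\infty=O_P(\sqrt{N\ell/c}+\ell)$, and concentration on the sphere gives $\|u\|_\infty=O_P(\sqrt{\ell/c})$. Therefore
$$\|P_VK\|_\infty=O_P\big(r\ell/c+\sqrt{rN\ell}/c\big),$$
which tends to zero. ∎

## 5 Lower Bounds: Tools

Rounding stops working when the unseen part $P_VK$ has coordinates of order one, which happens near $N=c^2/r$. Slightly beyond that point, the unseen part is large enough to carry an LWE secret.

### 5.1 Hiding a vector in the kernel

From $(W,b)$ we will construct a sensor and a vector $Fy$. In the planted case, $Fy$ is nearly an integer vector plus a vector that the sensor cannot see. In the uniform case, it is random fractional noise.

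We need one published fact. Let $\Lambda$ be a lattice of rank at most $c$, given by a basis of vectors of length $\sqrt2$. Consider a spherical Gaussian on its span with standard deviation $\sigma\ge\ell$ in each direction. Modulo $\Lambda$, this Gaussian is negligibly far from uniform [Micciancio and Regev, 2007, Lemmas 3.3 and 4.1]. Its conditional law on any coset of $\Lambda$ can be sampled in polynomial time with negligible error [Gentry et al., 2008, Thm. 4.1].

**Lemma 2.** *Let $\tau$ be polynomially bounded, with $\tau^2\ge c^{1+\varepsilon}/(2r\ell^8)$ for rotated sensors or $\tau\ge n^{6.5}$ for perturbed sensors. There is an efficient randomized map from $(W,b)$ to $(T,x,y)$, with $x\in\mathbb R^c$ and $y\in[0,1)^{c-1}$, such that the law of $T$ is close to that of the chosen family and the following hold.*

1. *In the planted case there is a random vector $v$ with $\|v\|=O_P(\tau\sqrt c)$ such that $(T,x-v)$ is close to $T$ paired with an independent $\mathcal N(0,\tau^2I)$ vector. W.h.p.,*
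$$v\in\ker T,\qquad Fy\equiv v+\zeta\pmod{\mathbb Z^c},\qquad\text{for some }\zeta\in H\text{ with }\|\zeta\|_1\le\frac1{mn}.$$
2. *In the uniform case, $y$ is uniform and independent of $(T,x)$. Given $T$, the variables $\Pi x\sim\mathcal N(0,\tau^2\Pi)$ and $\sum_ix_i\sim\mathcal N(0,c\tau^2)$ are independent.*

*Proof for rotated sensors.* Take $k=\lfloor c^{\varepsilon/2}\rfloor$ and $h=c-1$. Draw $\beta\sim\mathrm{Beta}(r/2,d/2)$ and put $\sigma^2=\tau^2\beta/k$. By Chebyshev's inequality, $\beta\ge r/(2c)$ w.h.p., and then $\sigma^2\ge c^{\varepsilon/2}/(4\ell^8)\ge\ell^2$.

For each column $W_j$, draw $B_j$ from the centered Gaussian of deviation $\sigma$ on $H$, conditioned on the coset $FW_j+F\mathbb Z^{c-1}$. Since $W$ is uniform, the quoted fact lets us treat $B_1,\dots,B_k$, given $\sigma$, as independent Gaussians on $H$.

Let $V$ be their span together with $r-k$ further independent Gaussians on $H$. This is a uniformly random $r$-dimensional subspace. Draw a rotated sensor conditioned on having kernel $V$, by choosing $O$ uniformly subject to $OV=H\cap\ker Q$. Draw $x\sim\mathcal N(0,\tau^2(I-P_V))$, and set $y=b$. Part 2 is immediate.

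In the planted case, put $v=\sum_js_jB_j$ and $\zeta=F\xi$. The congruence holds by construction, and (1) bounds $\zeta$.

The law of $(V,v)$ is invariant under rotations of $H$. So $\|v\|$ is independent of $V$, and given both, $v$ has a uniform direction in $V$. Moreover,
$$\|v\|^2\ \sim\ k\sigma^2\chi^2_{c-1}\ =\ \tau^2\beta\,\chi^2_{r+d}\ \sim\ \tau^2\chi^2_r .$$
Thus $v\sim\mathcal N(0,\tau^2P_V)$ given $T$. The covariance of $x$ is complementary, so $x-v\sim\mathcal N(0,\tau^2I)$ given $T$.

*Proof for perturbed sensors.* Take $k=r$, $h=d$ and $L=n^3$. Draw a perturbed sensor, with blocks $A_1,A_2$, and put
$$\Delta=(W-LA_1^{-1}A_2)\bmod1,\qquad A_2'=A_2+A_1\Delta/L .$$
Obtain $T$ by changing columns $d+1,\dots,c-1$ so that $A_2$ becomes $A_2'$, keeping the column sums equal to one.

The matrix $\Delta$ is uniform and independent of the sensor drawn. Given $\Delta$ and the unchanged columns, we have shifted $dr$ independent uniform entries by at most $d/L$ each. This changes the law by at most $d^2rn/(2L)=o(1)$.

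Let $M=A_1^{-1}A_2'$, so that $LM\equiv W\pmod1$. Draw $u$ uniformly from $[0,1)^r$ and an independent $x\sim\mathcal N(0,\tau^2I)$. Set $y=(b-Mu\bmod1,\ u)$. Part 2 is again immediate.

In the planted case, put
$$v=F\big(-M(u-Ls),\ u-Ls\big),\qquad\zeta=F(\xi,0).$$
Then $Tv=0$, and the congruence follows from $b\equiv LMs+\xi$. By Lemma 1, w.h.p. the entries of $M$ are at most $n^2\sqrt d+1$ in magnitude. Hence $\|v\|=O(c^{2.5}n^5)=O(n^{6.25})=o(\tau)$. Conditionally on everything but $x$, the law of $x-v$ is within $\|v\|/\tau$ of $\mathcal N(0,\tau^2I)$. ∎

### 5.2 A Gaussian inside a Poisson variable

Lemma 2 supplies Gaussians, whereas an urn has Poisson or multinomial counts. A normal approximation is too crude here, since there may be only about $c^{\varepsilon}$ balls of each color and the errors accumulate over $c$ colors. Instead we split off a slightly narrower Gaussian as an independent summand.

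**Lemma 3.** *Let $\mu\ge c^{\varepsilon}$ and $\tau=\sqrt\mu/\ell^4$. There is a law $\nu$ on the integers in $I=[\mu-\ell\sqrt\mu,\ \mu+\ell\sqrt\mu]$ with the following property. If $Y\sim\nu$ and $Z$ is an independent $\mathcal N(0,\tau^2)$ variable rounded to the nearest integer, then $Y+Z$ is negligibly far from $\mathrm{Poisson}(\mu)$.*

*Proof.* At negligible cost, condition on $|Z|\le\tau\ell$. Define the operator $(Dg)(x)=g(x)-\mathbb E\,g(x-Z)$, and let $f(z)=e^{-\mu}\mu^z/\Gamma(z+1)$. On the complex disc $|z-\mu|\le2\ell\sqrt\mu$, Stirling's formula gives
$$f'(z)/f(z)=\ln\mu-\ln z+O(1/\mu)=O(\ell/\sqrt\mu).$$
Put $R=\sqrt\mu/\ell$. For $x\in I$ and $|z-x|\le2R$, it follows that $|f(z)|\le Cf(x)$ for an absolute constant $C$. By Cauchy's estimate, $|f^{(j)}(z)|\le Cj!R^{-j}f(x)$ when $|z-x|\le R$.

Now $D^jf(x)$ is an average of $j$-fold differences of $f$ with steps at most $\tau\ell=R/\ell^2$. So for $j\le\ell$ and $x\in I$,
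$$|D^jf(x)|\le Cj!\,\ell^{-2j}f(x)\le C\ell^{-j}f(x).$$
Let $\nu_0=\sum_{j=0}^{\ell-1}D^jf$ on the integers in $I$, and zero elsewhere. For large $c$ we have $f/2\le\nu_0\le2f$ on $I$. For integers with $|x-\mu|\le\ell\sqrt\mu/2$, the sum telescopes:
$$\mathbb E\,\nu_0(x-Z)=f(x)-D^\ell f(x)=(1+O(\ell^{-\ell}))f(x).$$
Outside this range, both $f(x)$ and $\mathbb E\,\nu_0(x-Z)$ have total mass $e^{-\Omega(\ell^2)}$, by $\nu_0\le2f$ and the Poisson tail bound. All these errors are negligible, so normalizing $\nu_0$ gives $\nu$. ∎

Since $\nu$ has polynomial support, a polynomial-size circuit can sample it.

## 6 Lower Bounds: Counting

### 6.1 Known color proportions

We now assemble an urn from these pieces. In the planted case, its readings will be those of an ordinary urn. In the uniform case, its composition will have a continuous Gaussian component that conceals small changes in $N$.

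**Theorem 3.** *Assume LWE. In Ex. 1, let $N\ge c^{2+\varepsilon}/r$ for a rotated sensor, or $N\ge n^{14}$ for a perturbed sensor. Suppose*
$$N\le N'\le N\Big(1+\frac1{\sqrt c\,\ell^9}\Big).$$
*Then, for every polynomial number of draws, the evidence from $N$ balls is indistinguishable from the evidence from $N'$ balls.*

*Proof.* Put $\mu=(N-\ell\sqrt N)/c$ and $\tau=\sqrt\mu/\ell^4$. Since $\mu\ge N/(2c)$, Lemmas 2 and 3 apply. For $N_*\in\{N,N'\}$, define a simulator that acts on $(W,b)$ as follows.

1. Obtain $(T,x,y)$ from Lemma 2, and put $z=Fy+\operatorname{round}(x-Fy)$.
2. Draw $Y\sim\nu^{\otimes c}$, and let $N_0=\sum_i(Y_i+z_i)$. This is an integer because $Fy\in H$.
3. Let $E$ count the colors of $N_*-N_0$ new, uniformly colored balls.
4. Output $T$ and $m$ independent readings with distribution $p_*=T(Y+z+E)/N_*$.

If $N_0\notin[0,N_*]$, or $p_*$ is not a probability vector, the simulator outputs a fixed string.

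We show that its planted output is close to the true evidence from $N_*$ balls, and that its two uniform outputs are close to each other. By LWE, each simulator's planted and uniform outputs are indistinguishable, so this proves the theorem.

*Planted case.* By Lemma 2, w.h.p. $z=v+\zeta+\operatorname{round}(x-v-\zeta)$. The chance that a $\mathcal N(0,\tau^2I)$ vector has a coordinate within $1/n$ of a half-integer is $O(c/n)$. So w.h.p.
$$Y+z=v+\zeta+K_0,\qquad K_0=Y+\operatorname{round}(x-v).$$
By Lemmas 2 and 3, up to total variation $o(1)$, the entries of $K_0$ are independent $\mathrm{Poisson}(\mu)$ variables, independent of $T$. Their sum is $N_0$, which is at most $N$ w.h.p. Given that sum, they are multinomial. Hence $K=K_0+E$ is close to the count vector of $N_*$ uniformly colored balls, independent of $T$.

Since $Tv=0$, we have $p_*=TK/N_*+T\zeta/N_*$. The second term sums to zero and has $\ell_1$ norm at most $1/(mn)$. So $p_*$ is a probability vector, and deleting that term changes the law of $m$ readings by at most $1/n$.

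*Uniform case.* Let $U=z-x\in[-\frac12,\frac12]^c$, so that $U\equiv Fy-x\pmod1$. Given $(T,x)$, the first $c-1$ coordinates of $U$ are independent and uniform. The last is determined by $\sum U_i\equiv-\sum x_i\pmod 1$. Thus the conditional law of $U$ depends only on $\sum x_i$.

Condition on $T$, $Y$, $U$ and $\sum x_i$. This fixes $N_0$, while $G=\Pi x$ still has law $\mathcal N(0,\tau^2\Pi)$.

Lemma 3 implies $\sum Y_i=c\mu+O_P(\sqrt N)$. Also $\sum x_i=O_P(\tau\sqrt c)$ and $\sum U_i=O_P(\sqrt c)$. So w.h.p. the conditioned values satisfy $0\le N-N_0\le2\ell\sqrt N$.

The vector $Y+z+E$ has sum $N_*$, and therefore
$$p_*=\frac{T\mathbf 1}c+T\,\frac{a+G+\Pi E}{N_*},\qquad a=\Pi(Y-\mu\mathbf 1+U),\qquad\|a\|\le2\ell\sqrt{c\mu}.$$
It suffices to compare the laws of $(a+G+\Pi E)/N_*$ for the two values of $N_*$. Put $\delta=N'/N-1$.

First we remove $E$. For a uniform color $i$, the chi-square divergence of $G+\Pi e_i$ from $G$ is
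$$\frac1{c^2}\sum_{i,j}e^{\Pi_{ij}/\tau^2}-1\ \le\ \frac1{c^2}\sum_{i,j}\Big(\frac{\Pi_{ij}}{\tau^2}+\frac{\Pi_{ij}^2}{\tau^4}\Big)=\frac d{c^2\tau^4},$$
where we used $\Pi\mathbf 1=0$. So removing one new ball costs at most $\sqrt d/(c\tau^2)\le2\sqrt c\,\ell^8/N$ in total variation. There are at most $2\ell\sqrt N+\delta N$ new balls. Removing them one at a time costs at most
$$4\ell^9\sqrt{c/N}+2/\ell=o(1),$$
because $N\ge c^{1+\varepsilon}$.

It remains to compare $(a+G)/N$ with $(a+G)/N'$. These are $d$-dimensional Gaussians, with relative entropy
$$\frac d2\big((1+\delta)^2-1-2\ln(1+\delta)\big)+\frac{\delta^2\|a\|^2}{2\tau^2}=O(c\,\delta^2\ell^{10})=O(\ell^{-8}).$$
By Pinsker's inequality they are close. ∎

In the range of Thm. 3, the relative error $c^{-1/2}$ of the estimator in Thm. 2(1) is therefore optimal among efficient algorithms, up to a factor $O(\log^9c)$. No polynomial number of additional draws helps, although by Thm. 1 the optimal error without a time limit is zero w.h.p.

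### 6.2 The Poisson prior

The fluctuations of a Poisson prior are much smaller than the resolution in Thm. 3. This gives a threshold for the model of Fig. 1.

**Corollary 1.** *In Fig. 1, let $\lambda\to\infty$ be polynomially bounded, and assume (2) with $N_{\max}=\lceil2\lambda\rceil$. For either sensor family, w.h.p. the posterior assigns probability $1-o(1)$ to the true number of balls. Moreover:*

1. *For a rotated sensor with $r=o(c/\ell)$ and $\lambda=o(c^2/(r\ell))$, this number can be found in polynomial time w.h.p.*
2. *Assume LWE. Let $\lambda\ge2c^{2+\varepsilon}/r$ for a rotated sensor, or $\lambda\ge2n^{14}$ for a perturbed sensor. Then every polynomial-time algorithm answers the query "$N>\lambda$?" correctly with probability at most $1/2+o(1)$.*

*Proof.* The success probability of the estimator in Thm. 1 equals the expected posterior mass of its output. This gives the first claim, and part 1 follows from Thm. 2(2).

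For part 2, w.h.p. $|N-\lambda|\le\ell\sqrt\lambda$, and any two values in this window meet the hypothesis of Thm. 3. That theorem holds for every sequence of such pairs. So an algorithm's probability of answering "yes" varies by $o(1)$ over the window, while $\Pr(N>\lambda)\to1/2$. ∎

In particular, under the conditions of part 2, no polynomial-time inference engine approximates the posterior probability of this query to within $0.49$ with probability $0.51$.

### 6.3 Unknown color proportions

The moment estimator relies on knowing the expected composition of the urn. Without that knowledge, even a rough count is out of reach. Define the *infinite urn* by choosing $\theta$ as in Ex. 2 and drawing the readings directly from $T\theta$.

**Theorem 4.** *Assume LWE. In Ex. 2, with either sensor family, any polynomially bounded $N\ge n^9$ and any polynomial number of draws, the evidence is indistinguishable from that of the infinite urn.*

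*Proof.* Apply Lemma 2 with $\tau=n^7$. Draw an independent uniform count vector $K$ with total $N$. Output $T$ and $m$ readings from $T(K+Fy)/N$, or a fixed string if this is not a probability vector.

In the planted case, w.h.p. $Fy=v+\zeta+w$, where $w\in\mathbb Z^c\cap H$ is independent of $K$ and $\|w\|_1=O_P(c\tau)$. Each value of $K_i$ has probability at most $\Pr(K_i=0)\le c/N$. So, given $T$ and $w$, the distance between the laws of $K+w$ and $K$ is
$$\Pr(K+w\text{ has a negative entry})\le c\|w\|_1/N=O_P(1/n).$$
The sensor annihilates $v$, and we delete $\zeta$ as in Thm. 3. Thus the output is close to the evidence from $N$ balls.

In the uniform case, the first $c-1$ coordinates of $K+Fy$ are uniform on a union of unit cubes, independently of $T$. This union contains $\{u\ge0:\sum u_i\le N\}$ and lies inside $\{u\ge0:\sum u_i\le N+c\}$. Comparing volumes, $(K+Fy)/N$ is within $c^2/N$ of uniform on the probability simplex. Thus the output is close to the evidence from the infinite urn. ∎

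For any constant integer $A\ge1$, an efficient algorithm therefore cannot tell $n^9$ balls from $n^9c^{A}$ balls. Yet by Thm. 1, polynomially many draws determine either number exactly.

## 7 Related Work

Inference for BLOG has been extended to MCMC over partial worlds [Milch and Russell, 2006], Gibbs sampling [Arora et al., 2010], and mixed discrete and continuous evidence [Wu et al., 2018]. These papers establish correctness and report experiments. Our lower bounds apply to all such methods, including those with hand-written proposal distributions.

Worst-case hardness is known for exact and approximate inference in Bayesian networks [Cooper, 1990; Dagum and Luby, 1993] and for topic models [Sontag and Roy, 2011]. Gupta et al. [2024] obtain hardness of posterior sampling on typical observations by building a one-way function into the prior. In our models the prior is the textbook one, and the table is random or a perturbation of an arbitrary table.

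The statistical theory of estimating the size of a hidden set is surveyed by Cheng et al. [2020]. The estimator in Thm. 2(1) uses the same principle as moment estimators of effective population size in genetics [Nei and Tajima, 1981]. We know of no earlier computational threshold, or smoothed lower bound, for the size of an urn.

The closest techniques come from reductions between lattice problems and statistics. Bruna et al. [2021] introduced continuous LWE, and Gupte et al. [2022] derived its hardness from LWE. The rotated case of Lemma 2 follows the latter in converting uniform samples to Gaussian ones by sampling from cosets. Its use of a complementary covariance follows Peikert [2010].

Related reductions treat sparse regression [Gupte et al., 2024] and binary perceptrons [Vafa and Vaikuntanathan, 2025]. Li [2026] examines whether lattice hardness has been established for MIMO decoding. Cheon and Stehlé [2015] show that recovering an exponentially large approximate common divisor is LWE-hard. Here the unknown denominator has only polynomially many possible values, and the difficulty lies in testing one of them.

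The series in Lemma 3 is the classical Van Cittert deconvolution series. The chi-square calculation in Thm. 3 is the standard second-moment method for Gaussian mixtures [Ingster and Suslina, 2003].

## 8 Conclusion

Assuming LWE, the BLOG convergence theorem cannot be strengthened to polynomial time even for its introductory model, with many colors, a random table and typical data. For rotated sensors with $c^\varepsilon\le r=o(c/\log c)$, the boundary for exact counting is $c^2/r$ balls, up to an arbitrarily small power of $c$. Beyond it, a second moment gives nearly all the accuracy that efficient inference can achieve.

The results are asymptotic and do not apply to the original two-color urn. We have not optimized the number of draws in (2) or the exponents $14$ and $9$. The exact thresholds for perturbed sensors and for unknown proportions remain open.

## References

[Arora et al., 2010] N. S. Arora, R. de Salvo Braz, E. B. Sudderth, and S. Russell. Gibbs sampling in open-universe stochastic languages. *UAI*.

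[Brakerski et al., 2013] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé. Classical hardness of learning with errors. *STOC*.

[Bruna et al., 2021] J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*.

[Cheng et al., 2020] S. Cheng, D. J. Eck, and F. W. Crawford. Estimating the size of a hidden finite set: large-sample behavior of estimators. *Statistics Surveys* 14.

[Cheon and Stehlé, 2015] J. H. Cheon and D. Stehlé. Fully homomorphic encryption over the integers revisited. *EUROCRYPT*.

[Cooper, 1990] G. F. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence* 42.

[Dagum and Luby, 1993] P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence* 60.

[Gentry et al., 2008] C. Gentry, C. Peikert, and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. *STOC* (full version).

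[Gupta et al., 2024] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*.

[Gupte et al., 2022] A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*.

[Gupte et al., 2024] A. Gupte, N. Vafa, and V. Vaikuntanathan. Sparse linear regression and lattice problems. *TCC*.

[Ingster and Suslina, 2003] Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[Li, 2026] Y. Li. Has MIMO decoding been proved hard from lattice problems? arXiv:2609.05013.

[Micciancio, 2018] D. Micciancio. On the hardness of learning with errors with binary secrets. *Theory of Computing* 14.

[Micciancio and Regev, 2007] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Computing* 37.

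[Milch et al., 2005] B. Milch, B. Marthi, S. Russell, D. Sontag, D. L. Ong, and A. Kolobov. BLOG: Probabilistic models with unknown objects. *IJCAI*.

[Milch and Russell, 2006] B. Milch and S. Russell. General-purpose MCMC inference over relational structures. *UAI*.

[Nei and Tajima, 1981] M. Nei and F. Tajima. Genetic drift and estimation of effective population size. *Genetics* 98.

[Peikert, 2010] C. Peikert. An efficient and parallel Gaussian sampler for lattices. *CRYPTO*.

[Regev, 2009] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56.

[Sontag and Roy, 2011] D. Sontag and D. M. Roy. Complexity of inference in latent Dirichlet allocation. *NIPS*.

[Vafa and Vaikuntanathan, 2025] N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. *STOC*.

[Wu et al., 2018] Y. Wu, S. Srivastava, N. Hay, S. Du, and S. Russell. Discrete-continuous mixtures in probabilistic programming: generalized semantics and inference algorithms. *ICML*.
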